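\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[1]{\text{\textcircled{\scriptsize #1}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\title{The Exact Complexity of Smooth Convex Finite Sums:\\ $\log\log n$ Passes Are Necessary at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the number of queries needed to minimize an average of $n$ smooth convex functions. The classical lower bound $\Omega(n+\sqrt{n/\epsilon})$ is not tight: for $\epsilon\le 1/n$ the complexity is $\Theta(n\log\log n+\sqrt{n/\epsilon})$. The extra term comes from a staircase in the optimal error. With a budget of between $K+\delta$ and $K+1-\delta$ passes over the data, the minimax error is of order $n^{-1+2^{-K}}$. It therefore drops polynomially at each whole pass and is flat in between, and accuracy $1/n$ costs $n\log_2\log_2 n+O(n)$ queries. The staircase holds for all randomized algorithms, even if they receive derivatives of every order and proximal points, and even if the components have Lipschitz derivatives up to any prescribed order. A second construction shows that quadratic components already give the full complexity for methods that use gradients, Hessian-vector products and proximal points. It also settles the strongly convex setting and the subproblem of the subsampled cubic regularized Newton method, whose complexity is $\Theta(n\log\log n+\sqrt n\,\epsilon^{-1/6})$ for $\epsilon\le n^{-3}$.
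\end{abstract}

\section{Introduction}
This paper concerns the composite finite-sum problem
\begin{equation}
\min_{x\in\R^d}\Big\{F(x)\overset{\rm def}{=}f(x)+h(x)\overset{\rm def}{=}\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},\label{eq:prob}
\end{equation}
where each $f_i$ is smooth and convex and $h$ is a known closed convex function. Its standard solvers are variance reduced methods, which alternate a full pass over the components with a sequence of stochastic steps \cite{jz,xz}. With all other parameters normalized, their accelerated versions need $O(n\log\frac1\epsilon+\sqrt{n/\epsilon})$ \cite{katyusha}, $O(n\log n+\sqrt{n/\epsilon})$ \cite{varag} and $O(n\log\log n+\sqrt{n/\epsilon})$ \cite{vrada} component gradients. The lower bound of Woodworth and Srebro \cite{ws} is $\Omega(n+\sqrt{n/\epsilon})$.

The remaining gap looks small as a number of queries, but it is polynomial as an error. For a budget of ten passes, say, the lower bound leaves open an error of order $1/n$, whereas the known methods guarantee only $n^{-1+c}$ for some $c>0$.

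The double logarithm counts the passes in an initial phase of superlinear convergence. Song, Liu and Jiang \cite{slj} observed such a phase in their subsolver for the inexact proximal cubic regularized Newton method, where it lasts until the error is about $n^{-3}$. The broader aim of their paper is to compare first-order and second-order methods by overall complexity. Two questions follow. Can a better algorithm skip the initial phase? Can Hessians shorten it?

We answer both in the negative. Our lower bound shows that \emph{during the first $\log_2\log_2 n-O(1)$ passes, the optimal error is decided by the number of completed passes, whatever the order of the information used}. In particular, the separation of variance reduced methods into full passes reflects a property of the problem.

Section~\ref{sec:results} places the results among earlier work under three headings:
\begin{itemize}
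\item the optimal error after a given number of passes;
\item the overall complexity at every accuracy;
\item the complexity of the cubic regularized subproblem.
\end{itemize}
Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:stair} the lower bound for methods of arbitrary order, and Section~\ref{sec:quad} the lower bound for quadratic components. All proofs are in the appendices.

\section{Related Work and Main Results}\label{sec:results}
We first fix the notation and the model. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of a multilinear form. Throughout, $n\ge2$, each $f_i:\R^d\to\R$ is convex with an $L_2$-Lipschitz gradient, and $x^*$ is a minimizer of $F$. Except in the cubic regularized setting, a bound $D\ge\|x^*\|$ is known. For $Q\ge1$, let
\begin{equation}
\Lambda(n,Q)\overset{\rm def}{=}\log_2\frac{\ln(1+n)}{\ln(1+n/Q)},\qquad
P(n,Q)\overset{\rm def}{=}1+\Lambda(n,Q)+\sqrt{Q/n}.\label{eq:P}
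\end{equation}
Thus $P(n,Q)=O(1)$ when $Q\le n^{1-c}$ for a fixed $c>0$, and $P(n,Q)=\Theta(\log\log n+\sqrt{Q/n})$ when $Q\ge n$. Multiplying $Q$ by a constant changes $P(n,Q)$ by at most a constant factor.

\begin{definition}[Oracles and algorithms]
A query is a triple $(i,x,\tau)$ with $i\in\{1,\dots,n\}$, $x\in\R^d$ and $\tau>0$. The \emph{standard oracle} returns $f_i(x)$, $\nabla f_i(x)$ and $\prox_{\tau f_i}(x)$. The \emph{complete oracle} also returns every higher derivative of $f_i$ that exists at $x$. An algorithm makes at most $N$ adaptive, possibly randomized queries and outputs a point $\hat x$. The \emph{complexity} of a class is the least $N$ for which, in every dimension, some algorithm guarantees $\E[F(\hat x)-F(x^*)]\le\epsilon$ on the class.
\end{definition}

We impose no span condition, no rule for choosing indices, and no bound on the query points. Our upper bounds use only gradients.

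\begin{definition}[Smoothness of order $p$]
For an integer $p\ge1$, the class $\mathcal F_p$ consists of the problems \eqref{eq:prob} with $h=0$ and $\|x^*\|\le D$ in which $\nabla^kf_i$ is $L_2D^{1-k}$-Lipschitz for all $i$ and all $1\le k\le p$. We write $\mathcal E_p(N)$ for the minimax expected error on $\mathcal F_p$ with $N$ queries to the complete oracle, in the worst dimension.
\end{definition}

The class $\mathcal F_1$ is the usual class of smooth convex finite sums. In $\mathcal F_2$ the Hessians are also $L_3$-Lipschitz, with $L_3=L_2/D$.

\subsection{The optimal error after a given number of passes}
For $n\le N=O(n)$, the bound of \cite{ws} gives an error of $\Omega(L_2D^2/n)$. On the other side, Li \cite{anita} reaches $L_2D^2/\sqrt n$ with $O(n)$ gradients, and the VRADA method of Song, Jiang and Ma \cite{vrada} halves the distance of the exponent from $-1$ in each epoch. Theorem~\ref{thm:stair} identifies the exponent at every non-integer number of passes; see Table~\ref{tb:1}. For example, $1.01$ passes with gradients give the same order of error as $1.99$ passes with all derivatives, while $2.01$ passes with gradients do polynomially better.

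\begin{table}[ht]
\caption{Error in units of $L_2D^2$, for a fixed non-integer number $N/n$ of passes}\label{tb:1}
\centering\small\medskip
\begin{tabular}{lcccc}
\toprule
$N/n$ & $(1,2)$ & $(2,3)$ & $(3,4)$ & $(K,K+1)$\\
\midrule
Lower bound of \cite{ws} & $\Omega(n^{-1})$ & $\Omega(n^{-1})$ & $\Omega(n^{-1})$ & $\Omega(n^{-1})$\\
\textbf{This paper}, any order & $\Theta(n^{-1/2})$ & $\Theta(n^{-3/4})$ & $\Theta(n^{-7/8})$ & $\Theta(n^{-1+2^{-K}})$\\
\bottomrule
\end{tabular}
\end{table}

Arjevani and Shamir \cite{as} proved finite-sum lower bounds for a structured class of second-order methods. Recent work determines the second-order complexity of convex finite sums up to logarithmic factors, under individual \cite{zclz} and average \cite{tk} smoothness. Corollary~\ref{cor:leading} shows that, with individually Lipschitz Hessians, accuracy $L_3D^3/n$ cannot be reached in $O(n)$ queries.

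\subsection{Overall complexity in the finite-sum setting}
Theorem~\ref{thm:main} shows that the complexity in the convex setting is $\Theta(nP(n,L_2D^2/\epsilon))$. Hence the bound of \cite{vrada} for $\epsilon\le L_2D^2/n$ is optimal; see Table~\ref{tb:2}.

For a $\sigma_2$-strongly convex regularizer, with $\kappa=L_2/\sigma_2$, the eventual linear rate is known from \cite{lz,ws} when $\kappa\ge n$ and from \cite{hannah} when $\kappa\le n$, under various restrictions on the algorithms. We obtain the complexity including its initial term. For instance, when $\kappa=n$, reducing the initial distance to the solution by a large constant factor costs $\Theta(n\log\log n)$ queries, and each further constant factor costs only $O(n)$.

\begin{table}[ht]
\caption{Number of queries, for $L_2=D=\eta=1$}\label{tb:2}
\centering\small\medskip
\begin{tabular}{l|ll}
\toprule
Setting & Reference & Bound\\
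\midrule
Convex, $\epsilon\le n^{-1}$ & \cite{varag} & $O(n\log n+\sqrt{n/\epsilon})$\\
 & \cite{vrada} & $O(n\log\log n+\sqrt{n/\epsilon})$\\
 & \cite{ws} & $\Omega(n+\sqrt{n/\epsilon})$\\
 & \textbf{this paper} & $\Theta(n\log\log n+\sqrt{n/\epsilon})$\\
\midrule
Convex, $\epsilon=n^{-1}$ & \textbf{this paper} & $n\log_2\log_2n+O(n)$\\
\midrule
Cubic regularizer, $\epsilon\le n^{-3}$ & \textbf{this paper} & $\Theta(n\log\log n+\sqrt n\,\epsilon^{-1/6})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The cubic regularized second-order subproblem}
A cubic regularized Newton step with $n$ sampled Hessians is an instance of \eqref{eq:prob} with quadratic $f_i$ and $h(x)=\frac\eta3\|x\|^3+h_0(x)$, where $h_0$ is convex. The case of a single quadratic is studied in \cite{cd,td}. For finite sums, the Cubic-Prox-SVRG method of \cite{slj} has a superlinear recursion with exponent $5/6$, down to an error of order $n^{-3}$.

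We prove that the complexity is $\Theta(nP(n,L_2\eta^{-2/3}\epsilon^{-1/3}))$, with no dependence on the initial gap. So both the threshold $n^{-3}$ and the doubly logarithmic number of passes needed to reach it are optimal. It also follows that a subsolver using $O(\log\frac1\epsilon)$ full Hessian-vector products, as postulated in \cite[Assumption~1]{slj}, cannot exist with a constant depending only on $L_2$ and $\eta$.

\section{The accelerated variance reduced method with variable epochs}\label{sec:upper}
Algorithm~\ref{alg} is a mirror descent form of VRADA, and its weights and basic estimate are due to \cite{vrada}. We vary the epoch lengths and store the anchor gradients in order to count passes exactly. Let $h$ be $\sigma_2$-strongly convex, where $\sigma_2=0$ is allowed.

\begin{algorithm}[ht]
\caption{Accelerated variance reduction with epoch lengths $m_1,m_2,\dots$}\label{alg}
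\begin{algorithmic}[1]
\STATE Input: $\tilde x_0$, $z_0$ and $A_0>0$. Set $z=z_0$ and $B=1$
\FOR{$s=1,2,\dots$}
\STATE Set $\tilde x=\tilde x_{s-1}$; query and store $\nabla f_1(\tilde x),\dots,\nabla f_n(\tilde x)$
\STATE Set $a=\sqrt{m_sA_{s-1}B/(2L_2)}$, $A_s=A_{s-1}+a$ and $\alpha=a/A_s$
\FOR{$k=1,\dots,m_s$}
\STATE Set $y=(1-\alpha)\tilde x+\alpha z$, draw $i$ uniformly, and set $g=\nabla f_i(y)-\nabla f_i(\tilde x)+\nabla f(\tilde x)$
\STATE $z^+=\argmin_v\{a\ip{g}{v}+ah(v)+\frac{m_sB}{2}\|v-z\|^2\}$, \ $B^+=B+\sigma_2a/m_s$
\STATE Set $x_k=(1-\alpha)\tilde x+\alpha z^+$, $z=z^+$ and $B=B^+$
\ENDFOR
\STATE $\tilde x_s=\frac1{m_s}\sum_{k=1}^{m_s}x_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Epoch $s$ costs $n+m_s$ queries. All the upper bounds follow from Lemma~\ref{lem:epoch}.

\begin{lemma}\label{lem:epoch}
For every $s\ge0$,
\[
A_s\,\E[F(\tilde x_s)-F(x^*)]\le\E\Big[A_0\big(F(\tilde x_0)-F(x^*)\big)+\tfrac12\|z_0-x^*\|^2\Big].
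\]
\end{lemma}

\begin{theorem}[Short epochs]\label{thm:short}
Let $h=0$, let $K\ge0$ be an integer and let $m\ge2^K$. With at most $Kn+m$ gradient queries one can guarantee an expected error of at most $16L_2D^2m^{-1+2^{-K}}$.
\end{theorem}

\begin{theorem}[The convex and strongly convex settings]\label{thm:long}
If $Q=L_2D^2/\epsilon\ge1$, then $O(nP(n,Q))$ gradient queries give expected error at most $\epsilon$. If $\sigma_2>0$, $\kappa=L_2/\sigma_2\ge1$ and $\epsilon\le\sigma_2D^2$, then it suffices to use a constant times
\begin{equation}
nP(n,\kappa)+\frac{n\ln(\sigma_2D^2/\epsilon)}{\ln(1+\sqrt{n/\kappa})}\label{eq:sc}
\end{equation}
gradient queries.
\end{theorem}

The next result combines the $5/6$ recursion of \cite{slj} with restarts. Two initial passes remove the dependence on the starting point.

\begin{theorem}[The cubic regularized setting]\label{thm:cubic}
Let $h=\frac\eta3\|\cdot\|^3+h_0$ with $h_0$ proper, closed and convex, and let $Q=L_2\eta^{-2/3}\epsilon^{-1/3}\ge1$. Then $O(nP(n,Q))$ gradient queries give expected error at most $\epsilon$, whatever the size of $x^*$.
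\end{theorem}

\section{The lower bound for methods of arbitrary order}\label{sec:stair}
As in \cite{ws,cdhs}, we hide random directions behind functions that are locally constant. The new feature is a sequence of gates, each of which takes almost a full pass to open. The variables form levels $0,\dots,K$, and at each level every component holds one private piece of the solution. The pieces of level $s$ are invisible unless the query is close to the solution at level $s-1$. Such a query requires almost all $n$ pieces of level $s-1$.

The exponent comes from a balance of forces. If level $s-1$ has curvature $c_s^2$, convexity lets us hide a slope of about $c_s$ in each component. The $n$ slopes are orthogonal, so their average has norm $c_s/\sqrt n$. This average must overcome the curvature of level $s$, which gives $c_{s+1}^2\approx c_s/\sqrt n$. The rest of the section makes this precise.

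Fix a $C^\infty$ function $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,9]$ and to $0$ on $[16,\infty)$. Fix a convex $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,4]$ and $\omega'=1$ on $[9,\infty)$. For $c\in[0,1]$, a unit vector $u$ and a smooth function $\Gamma$, write $\rho=\|y\|^2+\|z\|^2$ and define the gate
\begin{equation}
G_{c,u,\Gamma}(y,z)\overset{\rm def}{=}c^2\|y\|^2+100\|z\|^2+\zeta(\rho)\Big(\|y\|^2\|z\|^2-c\,\Gamma(y)\ip uz\Big)+C_0\,\omega(\rho).\label{eq:gate}
\end{equation}

\begin{lemma}\label{lem:gate}
There is an absolute constant $C_0$ with the following property. If $\|\nabla^k\Gamma\|\le1$ everywhere for $0\le k\le p+1$, then $G_{c,u,\Gamma}$ is convex, and its derivatives of orders $2,\dots,p+1$ are bounded by a constant depending only on $p$.
\end{lemma}

The quartic term supplies the extra curvature in $y$ that is needed when $\|z\|$ exceeds $c$. It is what keeps the higher derivatives bounded as $c\to0$.

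Fix $p\ge1$, $\delta\in(0,\frac12]$ and $K\ge0$, and put $M=\lceil16\ln(3n)\rceil$. The variable $x$ has blocks $x_{s,i}\in\R^M$ for $0\le s\le K$ and $1\le i\le n$. Let the $u_{s,i}$ be independent uniformly random unit vectors in $\R^M$, and set
\[
t_s=2^{s-K},\quad \gamma_s=\frac{\delta t_s}4,\quad y_{s,i}=\frac{x_{s,i}}{t_s},\quad y_s=(y_{s,i})_{i=1}^n,\quad \bar u_s=\frac{(u_{s,i})_{i=1}^n}{\sqrt n}.
\]
The bump around $\bar u_s$ is
\[
\Gamma_s(y)=\nu_s\,\zeta\big(32\|y-\bar u_s\|^2/\gamma_s\big),\qquad \nu_s=\gamma_s^p/C_p.
\]
It equals $\nu_s$ near $\bar u_s$ and vanishes when $\|y-\bar u_s\|^2\ge\gamma_s/2$. Its $k$-th derivative is $O(\nu_s\gamma_s^{-k/2})$, so a constant $C_p\ge1$ depending only on $p$ makes it satisfy the hypothesis of Lemma~\ref{lem:gate}. The hard components are
\begin{equation}
f_i(x)=-b\ip{u_{0,i}}{y_{0,i}}+\sum_{s=1}^Kt_s^{p+2}\,G_{c_s,u_{s,i},\Gamma_{s-1}}(y_{s-1},y_{s,i})+\frac\mu n\|y_K\|^2.\label{eq:hard}
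\end{equation}
Let $C_*=2^{p+8}C_p(8/\delta)^p$.

\begin{lemma}\label{lem:instance}
Suppose that $1\le\mu\le C_*^{-4}n^{2^{-K}}$. There are deterministic $b>0$ and $c_1,\dots,c_K\in(0,1]$ for which the following hold.
\begin{enumerate}
\item Each $f_i$ is convex, with derivatives of orders $2,\dots,p+1$ bounded by a constant $C_p'\ge4$ depending only on $p$.
\item The point $x^*=(t_s\bar u_s)_{s=0}^K$ minimizes $f$, and $\|x^*\|\le2$.
\item For all $x$, $f(x)-f(x^*)\ge\frac\mu n\|y_K-\bar u_K\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hide}
In the setting of Lemma~\ref{lem:instance}, let an algorithm make $N\le(K+1-\delta)n$ queries to the complete oracle. With probability at least $9/10$, its output satisfies $\|y_K-\bar u_K\|^2>\delta/8$.
\end{lemma}

These two lemmas and Theorem~\ref{thm:short} give the first main result.

\begin{theorem}[The staircase]\label{thm:stair}
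For every $p\ge1$ and $\delta\in(0,\frac12]$ there is $C=C(p,\delta)\ge1$ such that, for all integers $K\ge0$ and $n$ with $n^{2^{-K}}\ge C$,
\begin{align*}
\mathcal E_p(N)&\ge C^{-1}L_2D^2\,n^{-1+2^{-K}}&&\text{if }N\le(K+1-\delta)n,\\
\mathcal E_p(N)&\le 16\,\delta^{-1}L_2D^2\,n^{-1+2^{-K}}&&\text{if }N\ge(K+\delta)n.
\end{align*}
The lower bound holds already in dimension $O((K+1)n\log n)$.
\end{theorem}

The constants do not depend on $K$, so the theorem covers all $K\le\log_2\log_2n-O(1)$. This determines the leading term of the complexity, including its coefficient.

\begin{corollary}[The leading term]\label{cor:leading}
If $1\le Q=L_2D^2/\epsilon\le n$, the complexity of $\mathcal F_p$ with either oracle is $n\Lambda(n,Q)+O(n)$, where the implied constant depends only on $p$. For $\epsilon=L_2D^2/n$ it is $n\log_2\log_2n+O(n)$.
\end{corollary}

Large differences between the component gradients account for only one step of the staircase.

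\begin{corollary}[Bounded component gradients]\label{cor:bounded}
Restrict $\mathcal F_p$ by requiring $\|\nabla f_i(0)\|\le L_2D$ for all $i$. If $n^{2^{-K-1}}\ge C(p,\delta)$ and $(K+\delta)n\le N\le(K+1-\delta)n$, the minimax error is $\Theta(L_2D^2n^{-1+2^{-K-1}})$, with constants depending only on $p$ and $\delta$.
\end{corollary}

We do not determine the error when $N$ is within $o(n)$ of a multiple of $n$. Also, if only the Hessians are assumed to be Lipschitz, the lower bounds above still apply, but the upper bounds do not.

\section{The lower bound for quadratic components}\label{sec:quad}
The components of a Newton subproblem are quadratic, so one pass with full Hessian matrices reveals the problem. The relevant model is then the standard oracle. It also covers Hessian-vector products, each of which is a difference of two gradients. Gates are no longer available, and we use a tree in their place.

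Let $q=n-1$. Let $\mathcal T$ be the set of words of length at most $K$ over $\{1,\dots,n\}$ that do not begin with $n$ and have no two equal consecutive letters. This is a $q$-ary tree rooted at the empty word $\emptyset$. Give the edge $(w,wi)$ the color $i$. The edges of each color form a matching. For a matrix $X$ with rows $X_w$, $w\in\mathcal T$, and weights $0\le\beta_s\le\sqrt q$, define
\begin{equation}
\phi_i(X)=\frac12\sum_{w:\,wi\in\mathcal T}\Big\|\frac{\beta_{|w|+1}}{\sqrt q}X_w-X_{wi}\Big\|^2-b\ip{X_\emptyset}{e_1}.\label{eq:tree}
\end{equation}
By the matching property, $\phi_i$ has a $2$-Lipschitz gradient. To make progress at a word $w$, an algorithm must have queried the letters of $w$ in order.

\begin{lemma}\label{lem:tree}
Let $\mu>0$. Suppose that $t_0,\dots,t_K$ and $r_s=\beta_st_{s-1}-t_s$ satisfy
\begin{equation}
r_K=\mu t_K,\qquad r_s=\mu t_s+\beta_{s+1}r_{s+1}\quad(1\le s<K).\label{eq:stat}
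\end{equation}
Let $1\le\ell\le K$ and $N\le n\ell/11$. Then a random rotation of \eqref{eq:tree} has a point $x^*$ with $\nabla f(x^*)=-\frac\mu nx^*$ and $\|x^*\|^2=\sum_st_s^2$, such that every algorithm with $N$ standard queries satisfies
\[
\E\|\hat x-x^*\|^2\ge\frac14\sum_{s\ge\ell}t_s^2.
\]
\end{lemma}

The proof adapts to $n$ noncommuting matrices the reduction from adaptive matrix-vector queries to Krylov spaces \cite{chewi}; see \cite{dem,shamir} for lower bounds for a single linear system. Suitable weights give the next lemma.

\begin{lemma}\label{lem:dist}
There is an absolute constant $c>0$ with the following property. Let $\kappa=L_2/\sigma\ge1$ and $D>0$. In each case below there is a random convex quadratic finite sum, with a point $x^*$ satisfying $\|x^*\|=D$ and $\nabla f(x^*)=-\sigma x^*$, on which every algorithm with $N$ standard queries obeys the stated bound.
\begin{enumerate}
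\item If $\ell\ge1$ is an integer and $N\le n\ell/11$, then $\E\|\hat x-x^*\|^2\ge\frac18\big(1+\sqrt{2n/\kappa}\big)^{-4\ell}D^2$.
\item If $N\le c\,nP(n,\kappa)$, then $\E\|\hat x-x^*\|^2\ge D^2/22$.
\end{enumerate}
\end{lemma}

The same $x^*$ is optimal for the regularizer $\frac\sigma2\|x\|^2$ and for the regularizer $\frac{\sigma}{3D}\|x\|^3$. We thus obtain the second main result in all three settings.

\begin{theorem}[The overall complexity]\label{thm:main}
With the standard oracle, the following hold with absolute constants. They remain true when the components are required to be quadratic.
\begin{enumerate}
\item If $h=0$ and $Q=L_2D^2/\epsilon\ge100$, the complexity is $\Theta(nP(n,Q))$.
\item If $h=\frac{\sigma_2}2\|\cdot\|^2$, $\kappa=L_2/\sigma_2\ge1$ and $\epsilon\le\sigma_2D^2/100$, the complexity is of the order of \eqref{eq:sc}.
\item If $h=\frac\eta3\|\cdot\|^3$ and $Q=L_2\eta^{-2/3}\epsilon^{-1/3}\ge100$, the complexity is $\Theta(nP(n,Q))$.
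\end{enumerate}
\end{theorem}

\appendix

\section{Some technical results}

\begin{lemma}[{\cite[Theorem 2.1.5]{nbook}}]\label{lem:smooth}
If $\varphi$ is convex with an $L_2$-Lipschitz gradient, then
\[
\frac1{2L_2}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}\le\frac{L_2}2\|x-y\|^2.
\]
\end{lemma}

In particular, the proximal gradient step $v^+=\argmin_x\{\ip{\nabla f(v)}x+\frac{L_2}2\|x-v\|^2+h(x)\}$ costs one pass and satisfies
\begin{equation}
F(v^+)-F(x^*)\le\tfrac{L_2}2\|v-x^*\|^2.\label{eq:pg}
\end{equation}

\begin{lemma}\label{lem:breg}
For all $x,z\in\R^d$,
\[
\tfrac13\|x\|^3-\tfrac13\|z\|^3-\ip{\|z\|z}{x-z}\ge\max\Big\{\tfrac16\|x-z\|^3,\ \tfrac12\|z\|\,\|x-z\|^2\Big\}.
\]
\end{lemma}
\begin{proof}
The first bound is \cite[Lemma 4]{n08}. For the second, expansion shows that the left side equals $\frac12\|z\|\|x-z\|^2+\frac16(\|x\|-\|z\|)^2(2\|x\|+\|z\|)$.
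\end{proof}

\section{Proof of the theorems in Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Consider one inner step of epoch $s$. Write $A=A_{s-1}$, $m=m_s$, $e=\nabla f(y)-g$ and
\[
\Delta=\tfrac m2\big(B\|z-x^*\|^2-B^+\|z^+-x^*\|^2\big).
\]
Since $x_k-y=\alpha(z^+-z)$,
\begin{align*}
A_sF(x_k)&\overset{\cn1}{\le}A_sf(y)+a\ip{\nabla f(y)}{z^+-z}+\frac{L_2a^2}{2A_s}\|z^+-z\|^2+Ah(\tilde x)+ah(z^+)\\
&\overset{\cn2}{\le}A_sf(y)+a\ip g{z^+-z}+\frac A{2L_2}\|e\|^2+\frac{mB}2\|z^+-z\|^2+Ah(\tilde x)+ah(z^+)\\
&\overset{\cn3}{\le}A_sf(y)+a\ip g{x^*-z}+\frac A{2L_2}\|e\|^2+Ah(\tilde x)+ah(x^*)+\Delta.
\end{align*}
Step $\cn1$ uses the smoothness of $f$ and the convexity of $h$. Step $\cn2$ uses Young's inequality and $L_2a^2/A\le mB/2$, which holds because $B$ never decreases. Step $\cn3$ holds because $z^+$ minimizes an $mB^+$-strongly convex function.

Given the past, $\E g=\nabla f(y)$, and Lemma~\ref{lem:smooth} gives
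\[
\E\|e\|^2\le2L_2\big(f(\tilde x)-f(y)-\ip{\nabla f(y)}{\tilde x-y}\big).
\]
Using $A(\tilde x-y)+a(z-y)=0$, we obtain
\[
A_s\E F(x_k)\le AF(\tilde x)+a\big(f(y)+\ip{\nabla f(y)}{x^*-y}+h(x^*)\big)+\E\Delta\le AF(\tilde x)+aF(x^*)+\E\Delta.
\]
Average over $k$ and apply Jensen's inequality. This shows that the expectation of $A_s(F(\tilde x_s)-F(x^*))+\frac B2\|z-x^*\|^2$, evaluated at the end of epoch $s$, is nonincreasing in $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Use $K$ epochs with $m_s=\lfloor2^{s-K-1}m\rfloor\ge2^{s-K-2}m$. Then $\sum_sm_s\le m$. Since $L_2A_s\ge(L_2A_{s-1}m_s/2)^{1/2}$ and $\sum_{j\ge0}2^{-j-1}(j+3)=4$,
\begin{equation}
L_2A_K\ge(L_2A_0)^{2^{-K}}\prod_{j=0}^{K-1}(2^{-j-3}m)^{2^{-j-1}}\ge\frac1{16}(L_2A_0)^{2^{-K}}m^{1-2^{-K}}.\label{eq:AK}
\end{equation}
Take $\tilde x_0=z_0=0$ and $A_0=1/L_2$. As $f(0)-f(x^*)\le L_2D^2/2$, Lemma~\ref{lem:epoch} bounds the error by $D^2/A_K$.
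\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Take $m_s=8n$ and write $\theta_s=L_2A_s$. Then
\[
\theta_{s+1}=\theta_s+2\sqrt{n\theta_s\big(1+\sigma_2(A_s-A_0)\big)}.
\]
For any $A_0>0$, this implies
\begin{equation}
\theta_{s+1}\ge2\sqrt{n\theta_s},\qquad\sqrt{\theta_{s+1}}\ge\sqrt{\theta_s}+\tfrac12\min\{\sqrt{\theta_s},\sqrt n\}.\label{eq:growth}
\end{equation}
Let $z_0=0$ and $\theta_0=1$, and let $\tilde x_0$ be the proximal gradient step from $0$. By \eqref{eq:pg} and Lemma~\ref{lem:epoch}, the error after $s$ epochs is at most $L_2D^2/\theta_s$.

The first inequality in \eqref{eq:growth} gives $\theta_s\ge n^{1-2^{-s}}$. At $s=\lceil\Lambda(n,Q)\rceil$ this is at least $n/(1+n/Q)\ge\min\{n,Q\}/2$. By the second inequality, $O(1+\sqrt{Q/n})$ further epochs give $\theta_s\ge Q$.

In the strongly convex case, first reach $\theta_s\ge\kappa$ in this way. Since $1+(\theta_s-1)/\kappa\ge\theta_s/\kappa$, every further epoch multiplies $\theta_s$ by at least $1+\sqrt{n/\kappa}$. This gives \eqref{eq:sc}.
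\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
First, use one pass to compute $v=\argmin_x\{\ip{\nabla f(0)}x+h(x)\}$. Then $-\nabla f(0)\in\partial h(v)$ and $-\nabla f(x^*)\in\partial h(x^*)$. Applying Lemma~\ref{lem:breg} in both orders gives
\[
\tfrac\eta2(\|v\|+\|x^*\|)\|v-x^*\|^2\le\ip{\nabla f(x^*)-\nabla f(0)}{v-x^*}\le L_2\|x^*\|\,\|v-x^*\|.
\]
Hence $\|v-x^*\|\le2L_2/\eta$. By \eqref{eq:pg}, a second pass gives error at most $2L_2^3/\eta^2$.

Second, say that a random point $x$ has \emph{quality} $\theta$ if $\E[F(x)-F(x^*)]\le\Delta(\theta)\overset{\rm def}{=}9L_2^3/(2\eta^2\theta^3)$. The point just found has quality $1$. By Lemma~\ref{lem:breg} and Jensen's inequality, quality $\theta$ implies
\[
\E\|x-x^*\|^2\le(6\Delta(\theta)/\eta)^{2/3}=2\theta\Delta(\theta)/L_2.
\]
Restart Algorithm~\ref{alg} with $\tilde x_0=z_0=x$, $\sigma_2=0$, $m_s=8n$ and $\theta_0=L_2A_0=\theta$. Lemma~\ref{lem:epoch} bounds the new error by $2\theta\Delta(\theta)/\theta_s$. So $\tilde x_s$ has quality $\theta^+=\theta\,(\theta_s/(2\theta))^{1/3}$.

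Third, by \eqref{eq:growth}, a restart with one epoch gives $n/\theta^+\le(n/\theta)^{5/6}$. After $O(1+\Lambda(n,Q))$ such restarts, $n/\theta\le1+n/Q$, so the point has quality $\min\{n,Q\}/2$. From then on, use restarts with $O(1+\sqrt{\theta/n})$ epochs. By \eqref{eq:growth}, these reach $\theta_s\ge16\theta$ and double the quality. The total number of these epochs up to quality $2Q$ is $O(1+\sqrt{Q/n})$, and $\Delta(2Q)<\epsilon$.
\end{proof}

\section{Proof of the theorems in Section \ref{sec:stair}}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
The term containing $\zeta$ in \eqref{eq:gate} is supported on $\rho\le16$. By the chain and product rules, its derivatives up to order $p+1$ are bounded by a constant depending only on $p$, and its Hessian is bounded by an absolute constant. Take this last constant as $C_0$. The function $\omega(\rho)$ is convex in $(y,z)$ and has Hessian $2I$ on $\rho\ge9$. Each of its derivatives of order at least two is bounded independently of the dimension. This proves the derivative bounds, and shows that the Hessian of $G$ is positive semidefinite on $\rho\ge9$.

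On $\rho<9$ we have $\zeta=1$ and $\|y\|\le3$. Drop the convex term $C_0\omega(\rho)$. The second derivative of the remainder in a direction $(\dot y,\dot z)$ is
\begin{align*}
&2(c^2+\|z\|^2)\|\dot y\|^2+(200+2\|y\|^2)\|\dot z\|^2+8\ip y{\dot y}\ip z{\dot z}
-c\,\nabla^2\Gamma[\dot y,\dot y]\ip uz-2c\ip{\nabla\Gamma}{\dot y}\ip u{\dot z}\\
&\qquad\ge\big(2c^2+2\|z\|^2-c\|z\|\big)\|\dot y\|^2-\big(24\|z\|+2c\big)\|\dot y\|\|\dot z\|+200\|\dot z\|^2\\
&\qquad\ge\tfrac34(c+\|z\|)^2\|\dot y\|^2-24(c+\|z\|)\|\dot y\|\|\dot z\|+200\|\dot z\|^2.
\end{align*}
This is nonnegative because $24^2\le4\cdot\frac34\cdot200$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
If $K=0$, take $b=2\mu/\sqrt n$, and the claims are immediate. Let $K\ge1$ and write $\beta_s=\sqrt n\,c_s$.

First, we make $x^*$ stationary. At $x^*$, the arguments of gate $s$ in $f_i$ are $(\bar u_{s-1},u_{s,i}/\sqrt n)$. Near this point $\zeta(\rho)=1$, $\omega(\rho)=0$ and $\Gamma_{s-1}=\nu_{s-1}$. The partial gradients of the gate are therefore
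\[
\nabla_yG=\frac2n(1+\beta_s^2)\,\bar u_{s-1},\qquad\nabla_zG=(202-\nu_{s-1}\beta_s)\frac{u_{s,i}}{\sqrt n}.
\]
Averaging over $i$, the gradient of $f$ in every level vanishes if
\begin{gather*}
\nu_{K-1}\beta_K=202+2\mu,\qquad\nu_{s-1}\beta_s=202+2^{p+3}(1+\beta_{s+1}^2)\quad(1\le s<K),\\
b=2t_1^{p+2}(1+\beta_1^2)/\sqrt n.
\end{gather*}
Use these equations to define $\beta_K,\dots,\beta_1$ and $b$. Each $\beta_s$ is at least $1$.

Second, we check that $c_s\le1$. Since $1/\nu_{s-1}=C_p(8/\delta)^p2^{p(K-s)}$, we have $\beta_K\le C_*\mu$ and $\beta_s\le C_*^{K-s+1}\beta_{s+1}^2$. Put $\Omega_s=C_*^{K-s+3}\beta_s$. Then $\Omega_K\le C_*^4\mu$ and $\Omega_s\le\Omega_{s+1}^2$, so
\begin{equation}
\beta_s\le\Omega_s\le(C_*^4\mu)^{2^{K-s}}\le n^{2^{-s}}\le\sqrt n\qquad(1\le s\le K).\label{eq:beta}
\end{equation}

Third, Lemma~\ref{lem:gate} now shows that each $f_i$ is convex, so $x^*$ is a minimizer. Also $\|x^*\|^2=\sum_st_s^2\le4/3$. For $2\le k\le p+1$, the $k$-th derivative in $x$ of the $s$-th summand of \eqref{eq:hard} is at most a constant times $t_s^{p+2}t_{s-1}^{-k}\le2^{p+1}t_s$. Since $\sum_st_s\le2$ and $\mu\le n$, the derivative bounds follow. Finally, $f-\frac\mu n\|y_K\|^2$ is convex and $\nabla f(x^*)=0$, which gives the third claim.
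\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
The hypothesis on $\mu$ implies $n\ge(4/\delta)^{2^K}$, and so
\begin{equation}
\delta n\ge4^{2^K}\ge2^{K+1}\ge2(K+1).\label{eq:size}
\end{equation}
Split the queries into consecutive stages $s=0,\dots,K$, where stage $s$ has $\lfloor(1-\gamma_s)n\rfloor$ queries. As $\sum_s\gamma_s\le\delta/2$, the stages contain at least $(K+1-\delta)n$ queries in total.

First, fix the random seed of the algorithm and define an auxiliary run. At the start of stage $s$, disclose all vectors of the levels below $s$. When the algorithm asks $(i,x,\tau)$ in stage $s$, disclose $u_{s,i}$ as well. Answer the query using the function $\hat f_i$ obtained from \eqref{eq:hard} by replacing $\Gamma_{s'}$ with zero for all $s'\ge s$. This function depends only on disclosed vectors, and it is convex by Lemma~\ref{lem:gate}. Call $x$, $\prox_{\tau\hat f_i}(x)$ and the final output \emph{test points}.

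Second, each test point is determined by the vectors disclosed so far. Given these, every undisclosed $u_{s',j}$ is still uniform on the sphere. For a fixed $v\ne0$ in $\R^M$ and a uniform unit vector $u$, the spherical cap bound gives
\[
\Pr\big(\ip uv^2\ge\|v\|^2/2\big)\le2e^{-M/4}.
\]
Outside this event, $\|v-u/\sqrt n\|^2>1/(2n)$, and this inequality also holds for $v=0$. There are at most $(2N+1)(K+1)n\le3n^4$ pairs of a test point and a vector. So with probability at least $1-6n^4(3n)^{-4}>9/10$, every test point satisfies
\[
\|y_{s',j}-u_{s',j}/\sqrt n\|^2>\frac1{2n}
\]
for every vector $u_{s',j}$ that is undisclosed at that time. During stage $s$, each level $s'\ge s$ has at least $\gamma_{s'}n$ undisclosed vectors. On this event, the test points of stage $s$ therefore satisfy
\begin{equation}
\|y_{s'}-\bar u_{s'}\|^2>\gamma_{s'}/2\qquad(s'\ge s).\label{eq:far}
\end{equation}
The output satisfies \eqref{eq:far} with $s'=K$, where $\gamma_K/2=\delta/8$.

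Third, by \eqref{eq:far}, all the removed bumps vanish near the test points. Thus $f_i=\hat f_i$ near $x$, so all their derivatives at $x$ agree. The two functions also agree near $\prox_{\tau\hat f_i}(x)$. This point is then a local minimizer of the convex function $f_i+\frac1{2\tau}\|\cdot-x\|^2$, so it equals $\prox_{\tau f_i}(x)$. By induction on the queries, the true run coincides with the auxiliary run on this event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Take $C\ge C_*^4$ and $\mu=C_*^{-4}n^{2^{-K}}$. By Lemmas~\ref{lem:instance} and~\ref{lem:hide}, the expected error on \eqref{eq:hard} is at least $\mu\delta/(10n)$. Replace $f_i(x)$ by
\begin{equation}
\frac{L_2D^2}{2^{p+1}C_p'}\,f_i(2x/D).\label{eq:scale}
\end{equation}
The rescaled problem belongs to $\mathcal F_p$, and a query to it is equivalent to one query to the original. This proves the lower bound with $C=10\cdot2^{p+1}C_p'C_*^4/\delta$, in dimension $(K+1)nM$. The upper bound is Theorem~\ref{thm:short} with $m=\delta n$, which is allowed by \eqref{eq:size}.
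\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leading}]
Write $\Lambda=\Lambda(n,Q)$. For the upper bound, use Theorem~\ref{thm:short} with $K=\lceil\Lambda\rceil+1$ and $m=1024n$. Here $2^K\le4\log_2(1+n)\le m$, and $m^{1-2^{-K}}\ge32n/(1+n/Q)\ge16Q$.

For the lower bound, let $C=C(p,\frac12)$ and $K=\lfloor\Lambda\rfloor-j$, where the integer $j$ depends only on $p$. If $K<0$ there is nothing to prove. Otherwise, $\ln n\ge\frac12\ln(1+n)$ and $n/Q\ge1$ give
\[
n^{2^{-K}}\ge(1+n/Q)^{2^{j-1}}>Cn/Q\ge C
\]
for $j$ large enough. Theorem~\ref{thm:stair} then gives $\mathcal E_p(Kn)>\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
For the lower bound, take $\mu=C_*^{-4}n^{2^{-K-1}}$. If $K\ge1$, \eqref{eq:beta} now gives $\beta_1^2\le\sqrt n$, so $\|\nabla f_i(0)\|=b/t_0\le8$. If $K=0$, then $b\le2$. After the rescaling \eqref{eq:scale}, $\|\nabla f_i(0)\|\le L_2D$, and the proof of Theorem~\ref{thm:stair} applies.

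For the upper bound, note that $\|\nabla f_i(x^*)\|\le2L_2D$. Run $m=\lfloor\delta n/2\rfloor$ stochastic gradient steps from $0$ with step size $\tau=1/(4L_2\sqrt m)$. By Lemma~\ref{lem:smooth}, each step satisfies
\[
\E\|x^+-x^*\|^2\le\|x-x^*\|^2-\tau\big(f(x)-f(x^*)\big)+8\tau^2L_2^2D^2.
\]
The average iterate thus has expected error at most $6L_2D^2/\sqrt m$. Use it as $\tilde x_0$, with $z_0=0$ and $L_2A_0=\sqrt m$, and run the $K$ epochs of Theorem~\ref{thm:short}. By Lemma~\ref{lem:epoch} and \eqref{eq:AK}, the error is $O(L_2D^2m^{-1+2^{-K-1}})$, after at most $Kn+2m$ queries.
\end{proof}

\section{Proof of the theorems in Section \ref{sec:quad}}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let the rows of $X$ lie in $\R^J$, where $J=2|\mathcal T|(N+1)$, and put $d=|\mathcal T|J$. Let $V:\R^d\to\R^{\mathcal T\times J}$ be a Haar-distributed isometry. Set $f_i(x)=\phi_i(Vx)$ and $b=(\mu t_0+\beta_1r_1)/n$.

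First, define $x^*=V^{-1}X^*$ by $X^*_w=t_sq^{-s/2}e_1$ for $|w|=s$. There are $q^s$ words of length $s$, so $\|x^*\|^2=\sum_st_s^2$. At a word of length $s\ge1$, the row of $\sum_i\nabla\phi_i(X^*)$ is $q^{-s/2}(\beta_{s+1}r_{s+1}-r_s)e_1$, where the first term is absent if $s=K$. At the root it is $(\beta_1r_1-nb)e_1$. By \eqref{eq:stat}, $\nabla f(x^*)=-\frac\mu nx^*$.

Second, fix the random seed and expose $V$ gradually. We keep a subspace $S\subset\R^d$ on which $V$ has been exposed. Conditionally on everything exposed, $V$ is uniform among the isometries extending $V|_S$. Exposing the image or the preimage of a vector determined by the past preserves this property.

Let $E$ be the matrix with $e_1$ in the root row and zeros elsewhere, and begin by exposing $V^{-1}E$. Suppose the $k$-th query is $(i_k,x,\tau)$. If $x\notin S$, the image of its normalized component orthogonal to $S$ is uniform on the unit sphere of $(VS)^\perp$. Generate this image by projecting a fresh standard Gaussian matrix $Z_k$ onto $(VS)^\perp$ and normalizing. Then add $x$ to $S$. With $H=\nabla^2\phi_{i_k}$, the images of the gradient and of the proximal point are
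\[
HVx-bE\qquad\text{and}\qquad(I+\tau H)^{-1}(Vx+\tau bE).
\]
Both are now determined, and so is the function value. Expose their preimages and add them to $S$. Finally, expose the image of the output $\hat x$ using one more Gaussian matrix $Z_{N+1}$.

Third, let $R\subset\R^J$ be the span of all rows of $Z_1,\dots,Z_{N+1}$. It is a uniformly random subspace of dimension $J/2$, so $\E\operatorname{dist}(e_1,R)^2=1/2$. Let $\mathcal W_k$ be the set of words in $\mathcal T$ that are subsequences of $(i_1,\dots,i_k)$, and let
\[
\mathcal X_k=\{X:\ X_w\in R\text{ for all }w\notin\mathcal W_k\}.
\]
These subspaces increase with $k$, and $\mathcal X_0$ contains $E$ and all the $Z_k$. The operators $H$ and $(I+\tau H)^{-1}$ replace each row by a linear combination of itself and its neighbor along color $i_k$. If $w\notin\mathcal W_k$, then neither $w$ nor this neighbor is in $\mathcal W_{k-1}$. Hence both operators map $\mathcal X_{k-1}$ into $\mathcal X_k$. By induction, $VS\subset\mathcal X_k$ after query $k$, and $V\hat x\in\mathcal X_N$. Therefore
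\[
\|\hat x-x^*\|^2\ge\operatorname{dist}(e_1,R)^2\sum_{w\notin\mathcal W_N}t_{|w|}^2\,q^{-|w|}.
\]

Fourth, whatever the indices are, $\mathcal W_N$ contains at most $\binom Ns\le(eN/s)^s$ words of length $s$. For $s\ge\ell$ we have $eN/(sq)\le2e/11<1/2$. So at least half of the words of each length $s\ge\ell$ lie outside $\mathcal W_N$, and the last sum is always at least $\frac12\sum_{s\ge\ell}t_s^2$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
By scaling, assume $L_2=2$, and put $\mu=n\sigma=2n/\kappa$. The equations \eqref{eq:stat} are homogeneous in $(t_s)$, so any nonzero solution can be rescaled to have $\sum_st_s^2=D^2$.

For the first claim, take $K=2\ell-1$ and $\beta_s=1$, and solve \eqref{eq:stat} backward from $t_K=1$. The positive ratios $\varrho_s=r_s/t_s$ satisfy $\varrho_K=\mu$ and $\varrho_s=\mu+\varrho_{s+1}/(1+\varrho_{s+1})$. By induction $\varrho_s\le\mu+\sqrt\mu$, so $1\le t_{s-1}/t_s\le(1+\sqrt\mu)^2$. After rescaling,
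\[
\sum_{s\ge\ell}t_s^2\ge(1+\sqrt\mu)^{-4\ell}\sum_{s<\ell}t_s^2\ge\tfrac12(1+\sqrt\mu)^{-4\ell}D^2,
\]
and Lemma~\ref{lem:tree} applies.

For the second claim, we give one instance for each term of $P(n,\kappa)$.
\begin{itemize}
\item Let $f_i(x)=-\sigma D\sqrt n\,\xi_ix_i$ on $\R^n$, with independent random signs $\xi_i$, and let $x^*=D\xi/\sqrt n$. If $N\le n/2$, at least half of the signs are unseen. Hence $\E\|\hat x-x^*\|^2\ge D^2/2$.

\item Let $\ell=\lfloor\sqrt{\kappa/(32n)}\rfloor$. If $\ell\ge1$ and $N\le n\ell/11$, the first claim gives the bound $D^2/(8e)\ge D^2/22$.

\item Let $n\ge3$ and $K=\lfloor\Lambda(n,\kappa)\rfloor-2\ge1$. Take all $t_s$ equal. Then \eqref{eq:stat} holds with
\[
\beta_K=1+\mu,\qquad\beta_s=1+\mu+\beta_{s+1}(\beta_{s+1}-1).
\]
By induction $1+\mu\le\beta_s\le\beta_{s+1}^2$, so $\beta_s^2\le(1+\mu)^{2^K}$ for all $s\ge1$. Moreover,
\[
2^K\ln(1+\mu)\le2^{K+1}\ln(1+n/\kappa)\le\tfrac12\ln(1+n)\le\ln q,
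\]
so the weights are admissible. With $\ell=\lceil K/2\rceil$, at least half of the levels have $s\ge\ell$. Lemma~\ref{lem:tree} gives the bound $D^2/8$ whenever $N\le nK/22$.
\end{itemize}
The largest of the available thresholds on $N$ is at least an absolute constant times $nP(n,\kappa)$. For $n=2$ the third instance is not needed, since $\Lambda(2,\kappa)=O(\sqrt\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:long} and~\ref{thm:cubic}. For the lower bounds, take an instance from Lemma~\ref{lem:dist} and add either $\frac\sigma2\|x\|^2$, or $\frac\eta3\|x\|^3$ with $\eta D=\sigma$. In both cases $x^*$ is the minimizer, and
\[
F(x)-F(x^*)\ge\tfrac\sigma2\|x-x^*\|^2,
\]
by Lemma~\ref{lem:breg} in the cubic case. So $N\le c\,nP(n,\kappa)$ queries leave an expected error of at least $\sigma D^2/44$.

In the convex setting, let $\sigma=45\epsilon/D^2\le L_2/2$. Apply Lemma~\ref{lem:dist} with $L_2/2$ in place of $L_2$, and add $\frac\sigma2\|x\|^2$ to every component. A query to the new component can be answered with two queries to the old one. Since $\kappa=Q/90$, the complexity is $\Omega(nP(n,Q))$.

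In the strongly convex setting, let $\sigma=\sigma_2$. The bound $\Omega(nP(n,\kappa))$ follows because $\epsilon<\sigma_2D^2/44$. Next let
\[
\ell=\Big\lfloor\frac{\ln(\sigma_2D^2/(17\epsilon))}{4\ln(1+\sqrt{2n/\kappa})}\Big\rfloor.
\]
If $\ell\ge1$, the first claim of Lemma~\ref{lem:dist} shows that more than $n\ell/11$ queries are needed. The second term of \eqref{eq:sc} is $O(n(\ell+1))$, so the two bounds together give \eqref{eq:sc}.

In the cubic regularized setting, let $D=(45\epsilon/\eta)^{1/3}$ and $\sigma=\eta D$. Then $\sigma D^2/44>\epsilon$ and $\kappa=Q/45^{1/3}\ge1$, so the complexity is $\Omega(nP(n,Q))$.
\end{proof}

\end{document}
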